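\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\Lapu}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{fact}{Fact}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{A short proof of double integrator consensus under sensor bias
and collective initial excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the theorem of Sinha, Sukumar
and Sinhmar on adaptive consensus of double integrators whose relative
position sensors have unknown constant biases. The graph is undirected and
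uniformly jointly connected with bounded weights, and the filtered
regressors are collectively initially exciting. Under these conditions the
positions reach consensus, the velocities vanish and every agent learns
every bias, all exponentially. The proof applies one elementary dissipation
estimate twice. It holds for every positive adaptation gain, whereas the
original statement requires a sufficiently large one. The controller is
unchanged, apart from a misprinted sign in its update law.
\end{abstract}

\section{Introduction}

A constant offset in a relative position sensor can keep a network of
agents from ever agreeing. Controllers that bring the agents to a
neighborhood of consensus are given in \cite{loria,himani}. For a fixed
connected graph, \cite{shi} recovers all the biases when the graph is not
bipartite. Sinha, Sukumar and Sinhmar \cite[Theorem IV.1]{sss} obtain exact
consensus and bias estimation for double integrators over a time-varying
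undirected graph. They assume bounded weights, uniform joint connectivity,
and the collective initial excitation (C-IE) condition of \cite{garg}.

The proof in \cite{sss} is the only one known to us, and it imports three
results. The first converts joint connectivity into persistent excitation
of an augmented incidence matrix \cite{ast}. The second supplies a
time-varying strict Lyapunov function \cite{csml}. The third, attributed to
\cite{garg}, asserts that the matrix driving the estimator is positive
definite at every instant after the excitation window. Cross terms are then
dominated by a large gain, and the velocities are treated through a
limiting equation. The third ingredient can fail on a switching graph
(Section~\ref{sec:gain}), so it has to be replaced.

Both error equations are built on flows $\dot x=-A(t)x$ with $A(t)$
symmetric and positive semidefinite. Such a flow is exponentially stable if
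the integral of $A$ over a sliding window lies between two positive
multiples of the identity \cite{sondhi,anderson,brockett}. For consensus
dynamics, a proof by compactness is given in \cite{bonnet}. Asymptotic
convergence of networked estimators over switching graphs is shown in
\cite{wensing} under collective \emph{persistent} excitation. The estimator
of \cite{sss}, however, integrates its regressor forever, so its matrix
$A(t)$ may grow linearly in time. A constant lower bound and a linearly
growing upper bound on the window integrals do not in general imply
convergence \cite[Theorem 1.5]{cmp}.

Relative to these works, this article offers the following.
\begin{itemize}
\item One lemma, proved from the Cauchy--Schwarz and triangle inequalities,
handles both the unbounded estimator and the consensus error. With a path
estimate for the Laplacian, it replaces all three imported results.
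\item The theorem of \cite{sss} follows under its original graph and C-IE
assumptions, with no Lyapunov function to construct and no lower bound on
the positive gains.
\item The positions are shown to converge to a common fixed point, which
gives the decay of the velocities directly.
\end{itemize}

Comparing a solution with a frozen value of itself over a window is the
classical idea in this subject; see \cite{sondhi,anderson,brockett}. Our
addition is to freeze the solution at an instant of small dissipation and
to compare \emph{backward} in time. This works because the estimator's
present matrix dominates its own past.

Section II contains the lemma and Section III the problem. Section IV
recalls the controller and proves the theorem. Section V, which is not
needed for the proof, discusses the gains and the C-IE condition. Section
VI concludes.

\section{Preliminaries}

\subsection{Notation}

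We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.
Symmetric matrices are ordered as quadratic forms. An $n\times n$ matrix
$M$ acting on a stacked vector $\xi=(\xi_1,\dots,\xi_n)$ means
$M\otimes I$. The matrix $\Pi\triangleq I_n-\one_n\one_n^\top/n$ is the
orthogonal projection whose kernel consists of the vectors with equal
blocks. Solutions are locally absolutely continuous, and relations
involving derivatives hold almost everywhere. A signal $f$ \emph{decays
exponentially} if $\|f(t)\|\le Ce^{-\alpha t}$ on $[0,\infty)$ for some
$C,\alpha>0$.

\subsection{Graph Theory}

The $n$ agents interact through measurable weights
$a_{ij}(t)=a_{ji}(t)\ge0$, with $a_{ii}=0$. The Laplacian $\Lap(t)$ and the
signless Laplacian $\Lapu(t)=[Q_{ij}(t)]$ both have diagonal entries
$\sum_j a_{ij}$. Their off-diagonal entries are $-a_{ij}$ and $a_{ij}$
respectively.

\begin{assum}\label{as:graph}
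There are $a_M,\delta,T>0$ such that, for every $t\ge0$, all weights
satisfy $a_{ij}(t)\le a_M$ and the pairs $\{i,j\}$ with
$\int_t^{t+T}a_{ij}\ge\delta$ form a connected graph on the $n$ nodes.
\end{assum}

We use only $\Pi\Lap=\Lap\Pi=\Lap$ and the two consequences
\begin{equation}\label{eq:graph}
0\le\Lap(t)\le na_M\Pi,\qquad \int_t^{t+T}\Lap\ge\frac{\delta}{n^2}\Pi .
\end{equation}
The first follows from
$\xi^\top\Lap\xi=\sum_{i<j}a_{ij}\|\xi_i-\xi_j\|^2$ and
$\xi^\top\Pi\xi=\frac1n\sum_{i<j}\|\xi_i-\xi_j\|^2$. For the second, join
$i$ to $j$ by a simple path in the connected graph of
Assumption~\ref{as:graph}. Cauchy--Schwarz along the path gives
$\|\xi_i-\xi_j\|^2\le\frac n\delta\,\xi^\top(\int_t^{t+T}\Lap)\,\xi$, and
we sum over $i<j$.

\subsection{Fundamental Results}

The following lemma places no upper bound on $B$.

\begin{lem}\label{lem}
Let $A=L+B$, where $L$ and $B$ are measurable, locally bounded, symmetric
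positive semidefinite matrix functions on $[t_1,\infty)$, and
$\|L(t)\|\le\ell$. Suppose that, for some $c,\kappa,T>0$ and all
$t\ge t_1+T$,
\begin{equation}\label{eq:hyp}
\int_{t-T}^t A\ge cI,\qquad \int_{t-T}^t B\le\kappa^2\,T\,B(t).
\end{equation}
Put $K\triangleq2+\kappa+2\ell T$ and
$\rho\triangleq\frac1{4T}\ln(1+2c/K^2)$. Then every solution of
$\dot x=-A(t)x$ satisfies
\begin{equation}\label{eq:decay}
\|x(t)\|\le e^{2\rho T}e^{-\rho(t-\tau)}\|x(\tau)\|,\quad t\ge\tau\ge t_1 .
\end{equation}
\end{lem}

\begin{proof}
The norm of $x$ is nonincreasing. Fix $\tau\ge t_1$ and define $d\ge0$ by
\[
d^2=\int_\tau^{\tau+2T}x^\top Ax
=\tfrac12\big(\|x(\tau)\|^2-\|x(\tau+2T)\|^2\big).
\]
By averaging, there is $t\in[\tau+T,\tau+2T]$ at which $v\triangleq x(t)$
satisfies $v^\top B(t)v\le d^2/T$. For $M\in\{A,L,B\}$ consider the
seminorm $|f|_M\triangleq(\int_{t-T}^tf^\top Mf)^{1/2}$. Then
$|x|_B\le|x|_A\le d$, and $|v|_B\le\kappa d$ by \eqref{eq:hyp}.

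The difference $y\triangleq x-v$ vanishes at $t$ and has derivative $-Ax$.
Hence, by Cauchy--Schwarz,
\[
\|y(r)\|^2=2\int_r^ty^\top Ax\le2d\,|y|_A,\qquad r\in[t-T,t].
\]
It follows that
\[
|y|_A^2=|y|_L^2+|y|_B^2\le2\ell Td\,|y|_A+(1+\kappa)^2d^2 ,
\]
and so $|y|_A\le(2\ell T+1+\kappa)d$. Therefore
\[
\sqrt c\,\|x(\tau+2T)\|\le\sqrt c\,\|v\|\le|v|_A\le|x|_A+|y|_A\le Kd .
\]
Squaring and inserting the value of $d^2$ gives
$\|x(\tau+2T)\|\le e^{-2\rho T}\|x(\tau)\|$. Iteration yields
\eqref{eq:decay}.
\end{proof}

\begin{fact}\label{fact}
Suppose that the transition matrix of $\dot x=-A(t)x$ from $\tau$ to $t$
has norm at most $Ce^{-\rho(t-\tau)}$ for $t\ge\tau\ge0$, with $\rho>0$.
By variation of constants, solutions of $\dot x=-A(t)x+f$ obey
\[
\|x(t)\|\le Ce^{-\rho t}\|x(0)\|
+C\int_0^te^{-\rho(t-\tau)}\|f(\tau)\|\dif\tau .
\]
Thus $\sup\|x\|\le C(\|x(0)\|+\rho^{-1}\sup\|f\|)$, and $x$ decays
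exponentially whenever $f$ does.
\end{fact}

\section{Bias Estimated Consensus}

Agent $i$ has position $q_i\in\R^m$ and dynamics $\ddot q_i=u_i$. Its
sensor reports $z_{ij}=q_i-q_j+b_i$ for each current neighbor $j$, where
$b_i\in\R^m$ is an unknown constant. Each agent $j$ keeps an estimate
$\hat b^j=(\hat b^j_1,\dots,\hat b^j_n)$ of $b=(b_1,\dots,b_n)$. The goal
is
\[
q_i-q_j\to0,\quad \dot q_i\to0,\quad b_i-\hat b_i^j\to0
\quad\text{for all }i,j .
\]

\begin{assum}\label{as:meas}
Agent $i$ has access to $\dot q_i$ and, for each current neighbor $j$, to
$\dot q_i-\dot q_j$, $z_{ij}$, $z_{ji}$ and the estimates held by $j$.
\end{assum}

This assumption serves only to make the controller implementable.

\section{Control Law Design}

The design below is that of \cite{sss}. Fix positive gains
$\sigma,\lambda,\beta,\mu_F,\mu_{IF}$ and a measurable function $k$ with
$0<k(t)\le k_M$. Agent $i$ estimates
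$\theta\triangleq(1,1,b)\in\R^{mn+2}$ by a vector $\hat\theta^i$ whose last
$mn$ entries are $\hat b^i$. Let
$\tilde\theta^i\triangleq\theta-\hat\theta^i$, and let $\tilde b_{new}$
stack the errors $b_i-\hat b_i^i$. Symbols without an agent index denote
stacked vectors, so $\|\tilde b_{new}\|\le\|\tilde\theta\|$. Define
\begin{align*}
s&\triangleq\dot q+\lambda\big(q+\tfrac12\tilde b_{new}\big), &
\Lapu_i&\triangleq[Q_{i1}I_m,\dots,Q_{in}I_m],\\
Y_i&\triangleq\big[\ddot q_i,\ k\dot q_i,\ \tfrac k2\Lapu_i\big], &
Z_i&\triangleq\big[0,\ 0,\ -\tfrac k2\Lapu_i\big].
\end{align*}
The matrix $Z_{new}\triangleq\diag(Z_1,\dots,Z_n)$ has norm at most
$na_Mk_M$. The control is
\begin{equation}\label{eq:control}
\begin{aligned}
u_i&=-k\dot q_i-\frac k2\sum_ja_{ij}(z_{ij}+z_{ji})+w_i,\\
w_i&=(k-\lambda)\dot q_i-Z_i\hat\theta^i+\frac\lambda2\dot{\hat b}_i^i
-\sigma\sum_ja_{ij}(s_i-s_j),
\end{aligned}
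\end{equation}
in which $s_i-s_j$ is computed as
$\dot q_i-\dot q_j+\frac\lambda2(z_{ij}-z_{ji}-\hat b_i^i+\hat b_j^j)$.
Since $\sum_ja_{ij}(z_{ij}+z_{ji})=\Lapu_ib$, the first line of
\eqref{eq:control} says that $Y_i\theta=w_i$. The two lines together give
\begin{equation}\label{eq:u}
u=Z_{new}\tilde\theta-\sigma\Lap s-\lambda\dot q
-\tfrac\lambda2\dot{\tilde b}_{new}.
\end{equation}

\subsection{Bias Estimation}

Each agent runs the filters
\begin{equation}\label{eq:filters}
\begin{aligned}
\dot Y_{F_i}&=-\beta Y_{F_i}+Y_i, & \dot w_{F_i}&=-\beta w_{F_i}+w_i,\\
\dot Y_{IF_i}&=Y_{F_i}^\top Y_{F_i}, & \dot w_{IF_i}&=Y_{F_i}^\top w_{F_i},
\end{aligned}
\end{equation}
from zero initial values. No acceleration is measured, because integration
by parts turns the first column of $Y_{F_i}$ into
\begin{equation}\label{eq:h}
\dot q_i-e^{-\beta t}\dot q_i(0)-h_i,\quad
\dot h_i=\beta(\dot q_i-h_i),\quad h_i(0)=0 .
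\end{equation}
Integrating \eqref{eq:filters} with $Y_i\theta=w_i$ gives
\begin{equation}\label{eq:ident}
w_{F_i}=Y_{F_i}\theta,\qquad w_{IF_i}=Y_{IF_i}\theta .
\end{equation}
The update law is
\begin{align}
\dot{\hat\theta}^i={}&\mu_FY_{F_i}^\top(w_{F_i}-Y_{F_i}\hat\theta^i)
+\mu_{IF}(w_{IF_i}-Y_{IF_i}\hat\theta^i)\nonumber\\
&+\sum_ja_{ij}(\hat\theta^j-\hat\theta^i).\label{eq:update}
\end{align}
Put $\Phi\triangleq\diag(Y_{IF_1},\dots,Y_{IF_n})$, so that $\Phi(0)=0$ and
$\dot\Phi\ge0$. By \eqref{eq:u}, \eqref{eq:ident}, \eqref{eq:update} and
the definition of $s$,
\begin{align}
\dot{\tilde\theta}&=-\big(\Lap+\mu_F\dot\Phi+\mu_{IF}\Phi\big)\tilde\theta,
\label{eq:theta}\\
\dot s&=-\sigma\Lap s+Z_{new}\tilde\theta,\label{eq:s}\\
\dot q&=-\lambda q+s-\tfrac\lambda2\tilde b_{new}.\label{eq:q}
\end{align}

\begin{rem}
In \cite{sss} the last sum in \eqref{eq:update} is printed with the
opposite sign. This is a misprint: the error equation named in the theorem
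there, and used throughout its proof, is \eqref{eq:theta}. The matrices
$\phi_F$ and $\phi_{IF}$ of \cite{sss} are our $\dot\Phi$ and $\Phi$.
\end{rem}

\begin{assum}[C-IE]\label{as:cie}
Along the solution considered, there are $t_0\ge0$ and $\bar T,\gamma>0$
with $\int_{t_0}^{t_0+\bar T}\sum_iY_{F_i}^\top Y_{F_i}\ge\gamma I$.
\end{assum}

\begin{thm}\label{thm}
Let Assumptions~\ref{as:graph} and~\ref{as:meas} hold. Apply the control
\eqref{eq:control} with the estimator \eqref{eq:filters},
\eqref{eq:update}, for any positive gains and any initial positions,
velocities and estimates.
\begin{enumerate}
\item[(i)] The solution exists on $[0,\infty)$. At all times, the norms of
$\tilde\theta$, $\Pi s$, $\Pi q$ and $\Pi\dot q$ are at most
\[
C\big(\|\tilde\theta(0)\|+\|\Pi q(0)\|+\|\Pi\dot q(0)\|\big),
\]
where $C$ depends only on $n,\delta,T,a_M,k_M,\sigma,\lambda$.
\item[(ii)] If Assumption~\ref{as:cie} also holds, there is
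$q_\infty\in\R^m$ such that $q_i-q_\infty$, $q_i-q_j$, $\dot q_i$ and
$b_i-\hat b_i^j$ decay exponentially for all $i,j$. Moreover, $q$,
$\dot q$, $s$, $\hat\theta$, $u$ and $w$ are bounded on $[0,\infty)$.
\end{enumerate}
\end{thm}

\begin{rem}
Theorem~\ref{thm} contains \cite[Theorem IV.1]{sss}, as well as the bounds
that the proof there derives without excitation. As in \cite{sss}, C-IE is
a property of the solution, so the constants in (ii) may depend on the
initial data.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i) With the realization \eqref{eq:h}, the closed loop is a differential
equation that is polynomial in the state, with bounded measurable
coefficients. It therefore has a unique maximal solution, along which we
regard $\Phi$ as a given function of time. By \eqref{eq:theta},
$\|\tilde\theta(t)\|\le\|\tilde\theta(0)\|$. The linear equations
\eqref{eq:s} and \eqref{eq:q} then bound $s,q,\dot q$ on bounded intervals.
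In turn, \eqref{eq:filters}--\eqref{eq:ident} bound $h_i$, $Y_{F_i}$,
$Y_{IF_i}$, $w_{F_i}$ and $w_{IF_i}$ there. Hence the solution is global.

Let $\epsilon\triangleq\Pi s$. Since $(I-\Pi)\epsilon=0$, we may write, as
in \cite{ast,sss},
\begin{equation}\label{eq:eps}
\dot\epsilon=-(\sigma\Lap+I-\Pi)\epsilon+\Pi Z_{new}\tilde\theta .
\end{equation}
By \eqref{eq:graph}, Lemma~\ref{lem} applies to the unforced equation with
$L=\sigma\Lap$, $B=I-\Pi$, $t_1=0$, $\kappa=1$ and
$c=\min\{\sigma\delta/n^2,T\}$. Fact~\ref{fact} gives the stated bound on
$\epsilon$. Applied to \eqref{eq:q} multiplied by $\Pi$, it gives the bound
on $\Pi q$, and that equation then bounds $\Pi\dot q$.

(ii) We apply Lemma~\ref{lem} to \eqref{eq:theta} with $L=\Lap$,
$B=\mu_F\dot\Phi+\mu_{IF}\Phi$ and $t_1=t_0+\bar T$. Let $t\ge t_1+T$.
Since $\Phi$ is positive semidefinite and nondecreasing,
\begin{align*}
\int_{t-T}^tB&\le(\mu_F+\mu_{IF}T)\,\Phi(t)
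\le\Big(\frac{\mu_F}{\mu_{IF}}+T\Big)B(t),\\
\int_{t-T}^t(\Lap+B)&\ge G\triangleq\frac\delta{n^2}\Pi
+\mu_{IF}T\,\Phi(t_1).
\end{align*}
The constant matrix $G$ is positive definite, by the usual argument of
cooperative excitation \cite{chen,garg}. Indeed, $\xi^\top G\xi=0$ forces
$\xi=\one_n\otimes v$ with $v^\top\sum_iY_{IF_i}(t_1)\,v=0$, and then $v=0$
by Assumption~\ref{as:cie}. Thus \eqref{eq:hyp} holds, and $\tilde\theta$
decays exponentially. This includes every $b_i-\hat b_i^j$.

By \eqref{eq:eps} and Fact~\ref{fact}, $\epsilon$ decays exponentially, and
hence so does $\dot s=-\sigma\Lap\epsilon+Z_{new}\tilde\theta$. Therefore
$s$ has a limit $s_\infty$, and $s-s_\infty=-\int_t^\infty\dot s$ decays
exponentially. Since $\Pi s_\infty=0$, we have
$s_\infty=\lambda\one_n\otimes q_\infty$ for some $q_\infty$. For
$\eta\triangleq q-\one_n\otimes q_\infty$, equation \eqref{eq:q} reads
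\[
\dot\eta=-\lambda\eta+(s-s_\infty)-\tfrac\lambda2\tilde b_{new}.
\]
By Fact~\ref{fact}, $\eta$ decays exponentially, and by the same equation
so does $\dot\eta=\dot q$.

It remains to bound $u$ and $w$. As $\dot q$ is bounded, \eqref{eq:filters}
and \eqref{eq:h} show that each $Y_{F_i}$ is bounded. Hence
$\|B(t)\|=O(1+t)$, and $\dot{\tilde\theta}$ decays exponentially by
\eqref{eq:theta}. So $u$ is bounded by \eqref{eq:u}, and so is
$w=u+k\dot q+\frac k2\Lapu b$.
\end{proof}

\section{Gains and the C-IE Condition}\label{sec:gain}

The adaptation gains enter the proof only through the constants. For
$t\ge t_1=t_0+\bar T$ it gives
\[
\|\tilde\theta(t)\|\le e^{2\rho T}e^{-\rho(t-t_1)}\|\tilde\theta(0)\|,
\]
where $\rho$ is the rate of Lemma~\ref{lem} for $\ell=na_M$,
$\kappa^2=1+\mu_F/(\mu_{IF}T)$ and $c$ the smallest eigenvalue of $G$.

The large-gain argument of \cite{sss} relies instead on
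\cite[Proposition IV.1]{sss}, according to which
$\Lap(t)+\mu_{IF}\Phi(t)$ is positive definite at every instant after the
excitation window. The following example shows that no choice of gain
ensures this on a switching graph.

Take $n=4$, $m=1$, $k(t)=2+\sin t$ and $\dot q(0)\ne0$. For
$p=0,1,\dots$, let the graph be empty on $[2p,2p+1)$. On $[2p+1,2p+2)$, let
it consist of the triangle on $\{1,2,3\}$ and the edge $\{3,4\}$, with unit
weights. Assumption~\ref{as:graph} holds with $\delta=1$ and $T=2$.

To check Assumption~\ref{as:cie}, let $v=(v_1,v_2,\zeta)$ be a null vector
of $\sum_iY_{IF_i}(2)$. Then $Y_{F_i}v=0$ on $[0,2]$, so $Y_iv=0$ almost
everywhere there. On $[0,1)$ the bias columns of the regressors vanish and
the bias estimates are constant, so $\ddot q=-\lambda\dot q$. Thus
$(k(t)v_2-\lambda v_1)\dot q=0$ with $\dot q\neq0$, which forces
$v_1=v_2=0$. On $[1,2)$ we then have $\Lapu\zeta=0$. Since
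$\zeta^\top\Lapu\zeta=\sum_{i<j}a_{ij}(\zeta_i+\zeta_j)^2$ and the graph is
connected and contains a triangle, $\zeta=0$. Hence C-IE holds.

However, agents $1$ and $4$ are never neighbors. The column of $Y_{F_1}$
belonging to $b_4$ is therefore identically zero, and $\Phi(t)$ is singular
for all $t$. So $\Lap(t)+\mu_{IF}\Phi(t)$ is singular on every interval
$[2p,2p+1)$. Theorem~\ref{thm} still applies, because Lemma~\ref{lem} needs
positivity only after integration over a window.

\section{Conclusion}

For undirected, uniformly jointly connected graphs with bounded weights,
exponential consensus and bias estimation under C-IE follow from a single
dissipation estimate, for all positive gains. Besides C-IE, the only
property of the integrated regressor needed for convergence is that it
never decreases. The symmetry of the Laplacian is used in Lemma~\ref{lem},
and directed graphs are not treated here.

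\end{document}
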